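# How Long Does a Learned Sheaf Sustain Collaboration? A Sharp Time Scale for Decentralized Multimodal Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheaf-based decentralized multimodal learning couples the classifier heads of neighboring clients through restriction maps that are trained together with the heads. The maps can always drive the coupling penalty to zero, so the objective does not reveal what the clients gain from one another. We determine this from the training dynamics, for the cross-entropy loss on separable data and any communication graph. Let $\alpha$ and $\eta$ be the learning rates of the heads and the maps, and suppose that a global section of the initial sheaf separates the data. With fixed encoders, the heads first align with the maximum-margin global section. They keep this direction for $\alpha^{-1}\exp(\Theta(\sqrt{\alpha/\eta}))$ rounds and then turn to the classifiers that the clients would have learned alone. We derive the exact scaling limit of this transition. It does not depend on the penalty weight, and in it the maps rotate without shrinking. For gradient flow with trained homogeneous encoders, the sheaf likewise disappears from the limiting optimality conditions. Finally, we compute the transition in closed form for a structured initialization, and show that a Gaussian initialization cannot exploit any alignment between the clients' tasks.

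**Index Terms.** Decentralized learning, multimodal federated learning, cellular sheaves, implicit bias.

## I. Introduction

Devices in a wireless network often solve related classification problems, such as blockage or beam prediction, with different sensors. Their classifiers then have different sizes and cannot be averaged. Federated multi-task learning replaces averaging by a penalty that relates the local models [3]. Ben Issaid et al. [2] built such a penalty from a cellular sheaf, whose restriction maps project neighboring models into a common space and are learned by gradient descent. Ghalkha et al. [1] placed this sheaf on the classifier heads of multimodal clients. Their algorithm, Sheaf-DMFL, is trained with the cross-entropy loss, and its reported accuracy depends on how the maps are initialized.

The analyses in [1], [2] concern convergence to stationarity. However, the penalty is quadratic in the maps, so it vanishes at every stationary point, together with its gradient. Stationarity therefore cannot distinguish the sheaf from no coupling at all. This raises a basic question: *what does a learned sheaf transfer between clients, and for how long?*

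Several lines of work are related. Hansen and Ghrist [4] studied the joint diffusion of states and restriction maps without a data term, and Bosca and Ghrist [5] used evolving maps to train neural networks. The authors in [6] learn isometric maps between client representations. Without a sheaf, gradient descent on separable data approaches the maximum-margin direction [7], [8], and homogeneous networks approach Karush–Kuhn–Tucker (KKT) points of a margin problem [9]. Closest in spirit, Moroshko et al. [10] showed that diagonal linear networks pass from one implicit bias to another at a training accuracy set by the initialization scale. These margin results do not cover a trainable penalty, which is nonconvex and ties the growing heads to a moving subspace. To our knowledge, the implicit bias of a learned sheaf has not been determined.

In this work, we answer the question for separable classification. Our contributions are as follows.

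- For the discrete updates of [1] with fixed encoders, we identify an early and a late classifier and prove that the switch takes $\alpha^{-1}\exp(\Theta(\sqrt{\alpha/\eta}))$ rounds. This is far longer than the order $1/\eta$ suggested by the learning rate of the maps.
- We prove that the whole transition converges to the unique solution of a limiting system that contains no step size and no penalty weight.
- For gradient flow with trained homogeneous encoders and arbitrary initial maps, we prove that every limiting direction is a KKT direction of the problem without a sheaf.
- We analyze the two initializations of [1]. A structured one gives an explicit gain in a solvable model, while a Gaussian one is blind to the alignment of the tasks.

Section II gives the model, and Section III describes the dynamics. Section IV states the main results. Section V treats the two initializations, and Section VI concludes. The main proofs are in the Appendix.

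## II. System Model and Problem Formulation

### A. Multimodal Clients with Linear Heads

Consider $N$ clients on a graph $\mathcal G=(\mathcal V,\mathcal E)$, each with at least one training sample. Client $i$ encodes and fuses its modalities, and applies a linear head $\omega_i\in\mathbb R^{d_i}$. The dimensions $d_i$ may differ. Except in Section III-C and Theorem 3, the encoders and fusion parameters are arbitrary but fixed.

Let $\omega$ stack the heads. Let $n$ index the pairs consisting of a sample and an incorrect class. The logit of the correct class minus that of the incorrect class is a margin $m_n=\langle x_n,\omega\rangle$, where $x_n$ is supported on the block of the client that owns the sample. Write $m=\min_n m_n$. The total cross-entropy loss is

$$f(\omega)=\sum_{\text{samples}}\log\Big(1+\sum_{n\in\text{sample}}e^{-m_n}\Big).$$

It is convex and $\beta$-smooth for some $\beta$. Direct computation gives $-\nabla f=\sum_nq_nx_n$, with

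$$\log(1+e^{-m})\le f\le\sum_ne^{-m_n},\qquad 0\le q_n\le e^{-m_n},\qquad 1-e^{-f}\le\sum_nq_n\le f. \tag{1}$$

### B. Sheaf Structure and Two Reference Classifiers

An edge $e=(i,j)$ carries restriction maps $P_{ij}$ and $P_{ji}$ into a common space. Set $P_e=(P_{ij},-P_{ji})$ and $\omega_e=(\omega_i,\omega_j)$, and define the operator $P$ by $(P\omega)_e=P_e\omega_e$. The elements of $\ker P$ are the *global sections*. Matrix norms are Frobenius norms. The objective is

$$\Psi(\omega,P)=f(\omega)+S(\omega,P),\qquad S=\tfrac\lambda2\|P\omega\|^2,\qquad\lambda>0.$$

Given the initial maps $P^0$, define

$$w_{\rm loc}=\arg\min\{\|w\|:\ \langle x_n,w\rangle\ge1\ \ \forall n\},$$

$$w_{\rm sec}=\arg\min\{\|w\|:\ \langle x_n,w\rangle\ge1\ \ \forall n,\ \ P^0w=0\}.$$

The first problem splits over the clients, so $w_{\rm loc}$ lists the classifiers obtained without collaboration. The second couples the clients. For example, identity maps on a connected graph give every client the maximum-margin classifier of the pooled data. The two vectors have different directions unless $P^0w_{\rm loc}=0$.

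## III. Learning Dynamics

### A. Update Rules

With full gradients, the head and map updates of [1] are

$$\omega^{r+1}=\omega^r-\alpha\big(\nabla f(\omega^r)+\lambda(P^r)^\top P^r\omega^r\big),\qquad P_e^{r+1}=P_e^r-\eta\lambda P_e^r\omega_e^{r+1}(\omega_e^{r+1})^\top. \tag{2}$$

We measure the relative speed of the maps and the elapsed time by

$$h=\sqrt{\eta/\alpha},\qquad t_r=t_0+\alpha r,\qquad s_r=\log t_r,$$

where the offset $t_0=3+2\|w_{\rm sec}\|^2$ is a convenience.

### B. The Limiting System

In the variables $W=h\omega$ and $\sigma=hs$, the loss and the penalty will both become constraints. The limiting heads $W(\sigma)$ and maps $Q(\sigma)$ start from $W(0)=0$ and $Q(0)=P^0$, and satisfy, for almost every $\sigma$,

$$\begin{gathered}W'=\sum_na_nx_n-Q^\top\nu,\qquad Q_e'=-\nu_eW_e^\top,\qquad QW=0,\\ \langle x_n,W\rangle\ge\sigma,\qquad a_n\ge0,\qquad a_n\big(\langle x_n,W\rangle-\sigma\big)=0.\end{gathered} \tag{3}$$

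A solution is a locally absolutely continuous pair $(W,Q)$ with locally integrable multipliers $a$ and $\nu$. The system is a nonconvex version of Moreau's sweeping process [11]. A rising margin requirement pushes the heads, and the heads drag the sheaf along so that they remain a global section.

### C. Trained Encoders

For trained encoders we use the small-step idealization in which the copies of each encoder agree. Let $\phi$ collect the encoders, let $\theta=(\phi,\omega)$, and let $m_n(\theta)=\langle x_n(\phi),\omega\rangle$. The dynamics are

$$\dot\theta=-\nabla_\theta\Psi,\qquad\dot P=-h^2\nabla_P\Psi. \tag{4}$$

## IV. Theoretical Analysis

We use Assumption 1 for fixed encoders and Assumption 2 for trained encoders.

**Assumption 1.** Some global section of $P^0$ has all its margins positive.

**Assumption 2.** Each $x_n(\phi)$ has a locally Lipschitz derivative and is positively homogeneous of degree $L-1$, where $L\ge1$.

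Assumption 1 says that $w_{\rm sec}$ exists. For maps that select coordinates, it holds, for example, when each client can separate its data using the unselected coordinates. No rank condition is imposed on $P^0$. This matters because identity maps on a graph with a cycle do not have full row rank. Assumption 2 covers concatenated, bias-free linear or squared-ReLU encoders of a common degree.

Call round $r$ *stable* if $\eta\lambda\|\omega^{r+1}\|^2\le1$. Write $\Delta$ for the change from round $r$ to round $r+1$, and set

$$\Psi_r=\Psi(\omega^r,P^r),\qquad\rho^r=P^r\omega^r,\qquad\zeta_r=\min_e\|\omega_e^{r+1}\|,\qquad\delta_r^2=\|\Delta\omega\|^2+\|\Delta P\|^2/h^2.$$

The path length and the scaled cumulative disagreement are

$$\Lambda_r=\sum_{j<r}\delta_j,\qquad J_r=\alpha h\lambda\sum_{j<r}\|\rho^j\|.$$

The distances to the two reference trajectories are

$$D_r^2=\|\omega^r-s_rw_{\rm sec}\|^2+\|P^r-P^0\|^2/h^2,\qquad\hat D_r=\|\omega^r-s_rw_{\rm loc}\|.$$

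In Lemmas 1–3 and Theorems 1–2, Assumption 1 holds and $\alpha\le\min\{1,(\beta+\lambda\|P^0\|^2)^{-1}\}$. Positive constants $c,C,h_0$ depend only on the data, the graph, $\lambda$, $\omega^0$ and $P^0$. In particular, they do not depend on $\alpha$, $\eta$ or $r$.

The analysis has three steps. Lemma 1 controls one round. Lemma 2 shows that both distances are governed by $J_r$. Lemma 3, the main estimate, shows that $J_r$ stays bounded.

**Lemma 1.** *If rounds $0,\dots,r$ are stable, then $\|P^{r+1}\|\le\|P^0\|$ and*

$$\delta_r^2\le2\alpha(\Psi_r-\Psi_{r+1}),\qquad\alpha h\zeta_r\|\rho^r\|\le C\delta_r. \tag{5}$$

**Lemma 2.** *If rounds $0,\dots,r$ are stable, then*

$$\hat D_{r+1}^2-\hat D_r^2\le\frac{C\alpha}{t_r}+2\delta_r^2+C\alpha\|\rho^r\|\hat D_r, \tag{6}$$

$$D_{r+1}^2-D_r^2+\alpha\Psi_r\le\frac{C\alpha}{t_r}+2\delta_r^2+Ch(1+\|\omega^r\|)\Big(\frac\alpha{t_r}+\delta_r\Big)D_r+(J_{r+1}-J_r)D_r^2. \tag{7}$$

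**Lemma 3.** *Let $h\le h_0$. Every round with $s_r\le c/\sqrt\eta$ is stable and satisfies:*

1. *$\Lambda_r+\alpha\sum_{j<r}\Psi_j\le Cs_r$, and $\Psi_r\le C/t_r$ whenever $t_r\ge2h^{-3}$.*
2. *$J_r\le C\min\{1,\ hs_r+(\log(1/h))^{-1/2}\}$.*
3. *$D_r\le C(\sqrt{s_r}+hs_r^2)$.*

The lemmas are proved in Appendix A.

**Theorem 1 (Lifetime of collaboration).** *Let $h\le h_0$. For every round with $s_r\le c/\sqrt\eta$,*

$$\Big\|\frac{\omega^r}{s_r}-w_{\rm sec}\Big\|\le C\Big(\frac1{\sqrt{s_r}}+hs_r\Big),\qquad\Big\|\frac{\omega^r}{s_r}-w_{\rm loc}\Big\|\le C\Big(\frac1{\sqrt{s_r}}+\frac1{hs_r}\Big). \tag{8}$$

*Proof.* See Appendix B.

The clients thus use the collaborative classifier when $1\ll\log(\alpha r)\ll\sqrt{\alpha/\eta}$, and their local classifiers when $\log(\alpha r)\gg\sqrt{\alpha/\eta}$. The collaborative classifier is determined by the *initial* maps.

Since $\|\omega^r\|$ grows like $s_r$, the horizon $s_r\le c/\sqrt\eta$ is, up to constants, the range allowed by the condition on $\eta$ in [1, Theorem 1]. It extends to $hs_r=c/\sqrt\alpha$, so it covers the transition when $\alpha$ is small.

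**Theorem 2 (The transition).** *System (3) has exactly one solution $(W,Q)$. For every $\bar\sigma<\infty$, as $\alpha\to0$ and $h\to0$ at any relative rate,*

$$\max_{r:\ hs_r\le\bar\sigma}\Big(\|h\omega^r-W(hs_r)\|+\|P^r-Q(hs_r)\|\Big)\longrightarrow0.$$

*Moreover, $\|W(\sigma)-\sigma w_{\rm sec}\|\le C\sigma^2$, $\|W(\sigma)-\sigma w_{\rm loc}\|\le C$, and $Q_eQ_e^\top=P_e^0(P_e^0)^\top$ for every edge and every $\sigma$.*

*Proof.* See Appendix C.

System (3) does not contain $\lambda$, so changing a fixed penalty weight has no effect on the limiting transition. In addition, each $Q_e$ keeps its singular values. Collaboration is therefore lost without the maps approaching the trivial minimizer $P=0$.

For trained encoders, we follow [9] and use the smoothed margin $g=-\log(e^\Psi-1)$, which is close to $\log(1/\Psi)$ for small $\Psi$.

**Theorem 3 (Trained encoders).** *Let Assumption 2 hold, and consider (4) with any $P^0$ and any $h>0$.*

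*(a) Suppose that $\Psi<\log2$ at some time. Then $\Psi\to0$, and every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point of*

$$\min\|\theta\|^2\quad\text{subject to}\quad m_n(\theta)\ge1\ \ \forall n.$$

*For fixed encoders and separable local data, the hypothesis always holds and the direction converges to that of $w_{\rm loc}$.*

*(b) Fix $\kappa>0$ and let $h$ be sufficiently small. If $\Psi\le h^3$ and $g\ge\kappa(1+\|\theta\|)^L$ at a time $T$, then*

$$\|P(t)-P(T)\|\le h\,(g(t)/\kappa)^{1/L}\qquad\text{for all }t\ge T.$$

*Proof.* See Appendix D.

The problem in (a) contains no sheaf, so the clients are coupled in it only through their encoders. In the setting of (b), the maps cannot move by a constant amount before the objective has fallen to $\exp(-ch^{-L})$.

## V. Use Case Studies

We return to fixed encoders and examine the two initializations proposed in [1].

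### A. Scenario I: Structured Initialization

Consider a binary task, such as blockage prediction, on a complete graph with $N\ge2$ clients and $k$ samples per client. The features have two blocks, the first being a modality common to all clients. Every $P_{ij}^0$ selects the first block.

Each label-multiplied sample has the form $\mu+\xi$, with a common signal $\mu\neq0$. Within each block, the signal and the $Nk$ noise vectors are mutually orthogonal. Each noise vector has squared norm $\gamma\in(0,1]$ in the first block and $1-\gamma$ in the second. This is the limiting geometry of high-dimensional isotropic noise when $\gamma$ is the compression factor of [1].

Let $X_i$ be the mean sample of client $i$, and let $X$ stack these means. Define $\psi_0\in(0,\pi/2)$ by

$$\sin^2\psi_0=\frac{\gamma(1-1/N)}{1+k\|\mu\|^2}.$$

**Proposition 1.** *Let $R=\|W(\sigma)\|$, and let $\psi$ be the angle between $W(\sigma)$ and $w_{\rm loc}$. Then*

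$$\sin\psi=\frac{\sin\psi_0}{\sqrt{1+2R^2/N^2}},\qquad\sigma=\frac{R\|X\|\cos\psi}N. \tag{9}$$

*For every client, the alignment $\langle W_i,\mu\rangle/\|W_i\|$ equals its value under local training multiplied by $\cos(\psi_0-\psi)/\cos\psi_0$.*

*Proof.* Let $u_i$ be the first block of $X_i-\frac1N\sum_jX_j$, padded with zeros when regarded as a head. Then $X-u$ is the orthogonal projection of $X$ onto $\ker P^0$, and

$$\|u\|=\|X\|\sin\psi_0,\qquad\|u_i-u_j\|^2=\frac{2\|u\|^2}{N-1}.$$

For $V,W$ in the plane spanned by $X$ and $u$, we have $\langle V_i,W_i\rangle=\langle V,W\rangle/N$, and all margins of $W$ equal $\langle X,W\rangle/N$. The KKT conditions show that $w_{\rm loc}$ is parallel to $X$ and $w_{\rm sec}$ is parallel to $X-u$.

We seek a solution of (3) with $V,W$ in this plane, scalar functions $a,b$, and

$$a_n=a/k,\qquad\nu_e=b(u_i-u_j),\qquad Q_e=P_e^0+(u_i-u_j)V_e^\top.$$

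Put $p=Nu+2\|u\|^2V$. Substitution gives $Q^\top\nu=bp$ and $(QW)_e=(u_i-u_j)\langle p,W\rangle/(N\|u\|^2)$. Hence (3) reduces to

$$W'=aX-bp,\qquad p'=-2\|u\|^2bW,\qquad\langle p,W\rangle=0,\qquad\langle X,W\rangle=N\sigma.$$

Let $W$ make the angle $\vartheta=\psi_0-\psi$ with $X-u$. Take $p$ perpendicular to $W$, with length $N\|u\|$ and $p(0)=Nu$. The differential equations become

$$b=\frac{N\vartheta'}{2\|u\|R},\qquad R'=a\|X\|\cos\psi,\qquad\Big(R+\frac{N^2}{2R}\Big)\vartheta'=a\|X\|\sin\psi.$$

The curve (9) solves them with $a>0$. Also, $b$ is locally bounded because $\vartheta'=O(R)$ near zero. By Theorem 2, this is the solution. The last claim follows from $\langle u_i,\mu\rangle=0$. ∎

Under isotropic Gaussian test noise, the test error is a decreasing function of the alignment. The gain starts at $1/\cos\psi_0$ and decreases to one. The initial gain increases with $\gamma$, and it is about $\sqrt N$ when $\gamma=1$ and the signal is weak. Since $R\sin\psi$ tends to a positive constant, the term $1/(hs_r)$ in (8) has the optimal order.

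### B. Scenario II: Random Initialization

**Proposition 2.** *Let $\omega^0=0$, and let the entries of all maps $P_{ij}^0$ be i.i.d. centered Gaussians. Fix a client $i$ and, for each $j\ne i$, an orthogonal matrix $O_j$. For any step sizes, replacing every vector $x_n$ of client $j$ by $O_jx_n$ leaves the law of $(\omega_i^r)_{r\ge0}$ unchanged.*

*Proof.* Set $O_i=I$. The variables $O_j\omega_j^r$ and $P_{jl}^rO_j^\top$ satisfy (2) for the rotated data, and their initial values have the original law. ∎

This is an instance of the rotation argument of Ng [12]. In a binary task, flipping all the labels of a neighbor does not change the law of the head of client $i$. For samples drawn from $\mathcal N(\mu,I)$, the client would do equally well by simulating its neighbors with any mean of length $\|\mu\|$. The two propositions are consistent with the advantage of structured initialization reported in [1], although those experiments also train the encoders.

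## VI. Conclusion

For separable classification with fixed encoders, a learned sheaf enforces the relations contained in its initial maps. It does so for $\alpha^{-1}\exp(\Theta(\sqrt{\alpha/\eta}))$ rounds, after which the maps rotate and the clients return to their local classifiers. The initialization therefore determines what is transferred, and the ratio of learning rates determines for how long. Our results use full gradients. Stochastic gradients, the discrete dynamics beyond the stable range, and the exact transition for trained encoders remain open.

## Appendix

### A. Proofs of Lemmas

**1) Proof of Lemma 1.** In a stable round, (2) multiplies $P_e^r$ on the right by a contraction, so $\|P^{r+1}\|\le\|P^r\|$. The head update is a gradient step on a $(1/\alpha)$-smooth function, and the map update is a gradient step on a $(1/\eta)$-smooth function. They decrease $\Psi$ by at least $\|\Delta\omega\|^2/(2\alpha)$ and $\|\Delta P\|^2/(2\eta)$, respectively. This is the first inequality in (5).

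Put $\tilde\rho^r=P^r\omega^{r+1}=\rho^r+P^r\Delta\omega$. Then $\delta_r\ge\|\Delta P\|/h\ge\alpha h\lambda\zeta_r\|\tilde\rho^r\|$. The second inequality follows because $\|\rho^r-\tilde\rho^r\|\le C\delta_r$ and $\alpha h\zeta_r\le\sqrt{\alpha/\lambda}$. ∎

We record two further facts. If the rounds before $r$ are stable, then $\Psi_r\le\Psi_0$, and hence $\|\rho^r\|\le C$ and $\|\omega^{r+1}-\omega^r\|\le C$. Also, if $Z_r$ multiplies the block of edge $e$ by $\|\omega_e^{r+1}\|^2$, then

$$\rho^{r+1}=(I-\eta\lambda Z_r)(\rho^r+P^r\Delta\omega). \tag{10}$$

**2) Proof of Lemma 2.** We omit the index $r$. As in [7], we compare the heads with a logarithmically growing ray. Let $w$ be $w_{\rm sec}$ or $w_{\rm loc}$, and set $y=\omega-sw$. The KKT conditions give

$$w=\sum_n\bar a_nx_n-(P^0)^\top\bar\nu,$$

where $\bar a_n\ge0$ vanishes unless $\langle x_n,w\rangle=1$, and $\bar\nu=0$ for $w_{\rm loc}$. In both cases, $A:=\sum_n\bar a_n=\|w\|^2\le t/2$.

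By convexity and (1),

$$-\langle\nabla f(\omega),y\rangle\le f(sw)-f(\omega)\le C/t-f(\omega).$$

For $q\in(0,1]$, Fenchel's inequality gives $\log(1+e^{-m})\ge-qm-q\log q$. Taking $q=2A/t$ yields

$$-\sum_n\bar a_n\langle x_n,y\rangle\le A(s-m)\le tf(\omega)/2+C.$$

Since $\Delta y=\Delta\omega-w\Delta s$ and $0\le\Delta s\le\alpha/t$, we obtain

$$\langle y,\Delta y\rangle\le\frac{C\alpha}t-\frac\alpha2f+\Delta s\,\langle\bar\nu,P^0y\rangle-\alpha\lambda\langle\rho,Py\rangle. \tag{11}$$

Also, $\|\Delta y\|^2\le2\|\Delta\omega\|^2+C\alpha/t$. For $w=w_{\rm loc}$, this proves (6).

For $w=w_{\rm sec}$, put $E=(P-P^0)/h$. Since $P^0w=0$,

$$P^0y=\rho-hE\omega,\qquad Py=\rho-hE\omega+hEy.$$

The third term of (11) is therefore at most

$$\frac{\alpha\lambda}2\|\rho\|^2+\frac{C\alpha}t\big(1+h\|\omega\|D\big).$$

The fourth is at most

$$-\alpha\lambda\|\rho\|^2+\alpha h\lambda\langle\rho,E\omega\rangle+\tfrac12\alpha h\lambda\|\rho\|D^2.$$

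The middle term of this expression is cancelled by the motion of the maps, because

$$\langle E,\Delta E\rangle=-\alpha h\lambda\langle\tilde\rho,E\omega^{r+1}\rangle\le-\alpha h\lambda\langle\rho,E\omega\rangle+Ch(1+\|\omega\|)\delta D.$$

Inserting these bounds into $\Delta(D^2)=2\langle y,\Delta y\rangle+2\langle E,\Delta E\rangle+\|\Delta y\|^2+\|\Delta E\|^2$ proves (7). ∎

**3) Proof of Lemma 3.** We choose a large constant $K$, then a small constant $\sigma_*$, and then $h_0$. In Steps 1–3, only constants written $C_K$ depend on $K$. For rounds with $hs_r\le\sigma_*$, we show that the hypothesis

$$J_j\le1,\qquad\Lambda_j\le Ks_j\qquad(j\le r) \tag{12}$$

extends to $r+1$. It holds at $r=0$. Under (12), induction on $j$ gives $\|\omega^{j+1}\|\le C+Ks_j$ and stability of every round $j\le r$, provided $\sigma_*$ and $h_0$ are small. Grouping rounds into dyadic ranges of $s_j$ also gives

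$$\sum_{k\le j<r}\delta_js_j^{-p}\le CKs_k^{1-p},\qquad p\in\{3/2,\,2\}. \tag{13}$$

*Step 1: Distance to the collaborative ray.* Fix $j\le r$ and let $M=\max_{k\le j}D_k$. Apply the discrete Gronwall inequality to (7), using (12) and $\sum\delta_k^2\le C$. For $k\le j$,

$$D_k^2+\alpha\sum_{l<k}\Psi_l\le Cs_j+CK^2hs_j^2M.$$

Solving for $M$ yields

$$D_j^2+\alpha\sum_{l<j}\Psi_l\le C\big(s_j+K^4h^2s_j^4\big). \tag{14}$$

Let $r_1$ be the first round with $t_{r_1}\ge h^{-1/2}$. For $r_1\le j\le r$, (14) makes $D_j/s_j$ as small as we wish, by the choice of $\sigma_*$ and $h_0$. Since every client owns a sample, we may therefore assume in this range that

$$D_j\le s_j,\qquad m(\omega^j)\ge s_j/2,\qquad\|\omega^j\|\le Cs_j,\qquad cs_j^2I\preceq Z_j\preceq Cs_j^2I. \tag{15}$$

*Step 2: Path length.* Suppose first that $t_j\le3h^{-3}$. Then (14) gives $\alpha\sum_{l<j}\Psi_l\le Cs_j$. By Cauchy–Schwarz, (5) and summation by parts,

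$$\Lambda_j^2\le\Big(\sum_{l<j}\frac\alpha{t_l}\Big)\sum_{l<j}2t_l(\Psi_l-\Psi_{l+1})\le Cs_j\Big(t_0\Psi_0+\alpha\sum_{l<j}\Psi_l\Big)\le Cs_j^2.$$

Because $\Psi$ decreases, the same bound on its sum shows that $\Psi_j\le h^2$ once $t_j\ge h^{-3}$. From then on, (5) and (15) give

$$S\le h\sqrt S\le C\delta_j/\alpha.$$

Moreover,

$$\langle\omega^j,\Delta\omega\rangle/\alpha=\sum_nq_nm_n-2S\ge s_jf/4-2S,$$

so $f\le C\delta_j/\alpha$ as well. Thus $\delta_j\ge c\alpha\Psi_j$, and (5) gives $1/\Psi_{j+1}\ge1/\Psi_j+c\alpha$. Using Cauchy–Schwarz and (5) once more, we obtain, within the rounds considered,

$$\Psi_j\le\frac C{t_j}\quad(t_j\ge2h^{-3}),\qquad\sum_{t\le t_j\le2t}\delta_j\le C\quad(t\ge2h^{-3}). \tag{16}$$

Hence $\Lambda_r+\alpha\sum_{j<r}\Psi_j\le Cs_r$. This constant is independent of $K$, and $\delta_r\le C$. We can therefore fix $K$ so that $\Lambda_{r+1}\le Ks_{r+1}$.

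*Step 3: Cumulative disagreement.* The rounds before $r_1$ contribute at most $C\sqrt h$ to $J$. For later rounds, let $\Pi$ be the orthogonal projector onto $\ker(P^0)^\top$, which represents the first cohomology of the initial sheaf. Split the residual as $\rho=\rho_I+\rho_H$, with $\rho_H=\Pi\rho$.

The operator $(P^0)^\top$ is injective on the range of $P^0$. Hence (2), (1), (5) and (15) give

$$\alpha\|\rho_I^j\|\le C\alpha\|(P^0)^\top\rho^j\|\le C\big(\delta_j+\alpha\|\nabla f\|+\alpha hD_j\|\rho^j\|\big)\le C(\delta_j+\alpha\Psi_j).$$

By Step 2, $\alpha\sum_{r_1\le j<r}\|\rho_I^j\|\le Cs_r$.

For the other component, apply $\Pi$ to (10). Since $\Pi P^0=0$ and $\eta=\alpha h^2$, stability and (15) give

$$\|\rho_H^{j+1}\|\le(1-c\alpha h^2s_j^2)\|\rho_H^j\|+C\alpha h^2s_j^2\big(\|\rho_I^j\|+\delta_j\big)+hD_j\delta_j.$$

Divide by $hs_j^2$ and sum. Since $s_j$ increases, telescoping yields

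$$c\alpha h\sum_{r_1\le j<r}\|\rho_H^j\|\le\frac{\|\rho_H^{r_1}\|}{hs_{r_1}^2}+Chs_r+\sum_{r_1\le j<r}\frac{D_j\delta_j}{s_j^2}.$$

We have $\rho_H=\Pi(P-P^0)\omega$, so the first term is at most $CD_{r_1}/s_{r_1}$. By (14), $D_j/s_j^2\le C_K(s_j^{-3/2}+h)$. Together with (12) and (13), this gives

$$J_r\le C_K\big((\log(1/h))^{-1/2}+hs_r\big).$$

For small $\sigma_*$ and $h_0$, the right side is at most $1/2$. Since $J_{r+1}-J_r\le Ch$, the induction closes. All three claims now hold for $hs_r\le\sigma_*$.

*Step 4: Later rounds.* The constants $K$ and $\sigma_*$ are now fixed. Let $r_2$ be the first round with $hs_{r_2}>\sigma_*$, and consider $j\ge r_2$ such that all rounds through $j$ are stable. From $\Psi_j\le\Psi_{r_2}\le C/t_{r_2}$ and (1), we get $m(\omega^j)\ge\sigma_*/h-C$. Thus $h\zeta_j\ge c$, and (5) gives $\alpha\|\rho^j\|\le C\delta_j$. It follows that

$$S\le C\delta_j/\alpha,\qquad f/2\le\sum_nq_n\le\langle w_{\rm loc},-\nabla f\rangle\le C\delta_j/\alpha.$$

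As in Step 2, (16) and claim 1 persist. They imply $\|\omega^{j+2}\|\le Cs_{j+1}$, so stability persists by induction as long as $s\le c/\sqrt\eta$. Claim 3 holds because $D_r\le Cs_r\le Chs_r^2$ in this range.

Finally, (16) gives $m(\omega^j)\ge s_j-C$, and hence $Z_j\succeq cs_j^2I$. By (10),

$$\|\rho^{j+1}\|\le(1-c\alpha h^2s_j^2)\|\rho^j\|+C\delta_j.$$

Divide by $hs_j^2$ and sum. Estimate (13) remains valid by claim 1, so

$$J_r-J_{r_2}\le\frac C{hs_{r_2}^2}+\frac C{hs_{r_2}}\le C.$$

This proves claim 2. ∎

### B. Proof of Theorem 1

The first bound follows from claim 3 of Lemma 3. For the second, let $M=\max_{j\le r}\hat D_j$. Summing (6) and using claim 2 gives

$$M^2\le Cs_r+CMJ_r/h\le Cs_r+CM/h.$$

Hence $M\le C(\sqrt{s_r}+1/h)$. Dividing by $s_r$ completes the proof. ∎

### C. Proof of Theorem 2

*Uniqueness.* Take two solutions, the second marked by tildes. Put $U=W-\tilde W$ and $B=Q-\tilde Q$. Complementarity gives $\sum_n(a_n-\tilde a_n)\langle x_n,U\rangle\le0$. The constraints $QW=\tilde Q\tilde W=0$ give

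$$QU+BW=BU,\qquad\tilde QU+B\tilde W=-BU.$$

Therefore

$$\big(\|U\|^2+\|B\|^2\big)'\le-2\langle\nu+\tilde\nu,BU\rangle\le\big(\|\nu\|+\|\tilde\nu\|\big)\big(\|U\|^2+\|B\|^2\big).$$

Gronwall's inequality gives $U=0$ and $B=0$.

*Compactness.* Take any sequence $(\alpha,h)\to0$. Interpolate $(h\omega^r,P^r)$ linearly at the points $\sigma_r=hs_r$, and extend it as a constant on $[0,hs_0]$. The horizon $\sigma\le c/\sqrt\alpha$ eventually contains every bounded interval.

By Lemma 3, the rounds with $t_r\le2h^{-3}$ contribute $O(h\log(1/h))$ to the length of this curve. By (16), its length over any bounded interval $I$ is then at most $C|I|+o(1)$. A subsequence converges locally uniformly to a Lipschitz curve $(W,Q)$ starting at $(0,P^0)$.

Consider the measures that place masses $\alpha hq_n^r$ and $\alpha h\lambda\rho^r$ at $\sigma_r$. By (1) and claim 1, the first has mass at most $C|I|+o(1)$ on $I$. The total variation of the second satisfies three bounds:

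- It is at most $C$ in total, by claim 2.
- It is at most $C\sigma+o(1)$ on $[0,\sigma]$, also by claim 2.
- It is at most $C|I|/\sigma+o(1)$ on bounded $I\subset[\sigma,\infty)$ for $\sigma>0$, by (5) and $\zeta_r\ge cs_r$.

Along a further subsequence, these measures converge weakly on bounded intervals to measures with locally integrable densities $a_n\ge0$ and $\nu$.

*Identification.* The updates (2) read

$$\Delta(h\omega)=\sum_n\alpha hq_n^rx_n-(P^r)^\top(\alpha h\lambda\rho^r),\qquad\Delta P_e=-(\alpha h\lambda\tilde\rho_e^r)(h\omega_e^{r+1})^\top.$$

On a bounded interval, replacing $\tilde\rho$ by $\rho$ causes a total error $O(\alpha h\Lambda_r)=O(\alpha)$. Summing and passing to the limit gives the two differential equations in (3).

Since $h\rho^r\to0$, we have $QW=0$. The bound $m\ge s_r-C$ for $t_r\ge2h^{-3}$ gives $\langle x_n,W\rangle\ge\sigma$. On a compact interval where this inequality is strict, (1) gives $q_n^r\le e^{-c'/h}/t_r$ for some $c'>0$, so $a_n=0$ there. Thus the limit solves (3). Uniqueness implies convergence of the whole family.

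The two bounds on $W$ follow by passing to the limit in (8). Finally,

$$(Q_eQ_e^\top)'=-\nu_e(Q_eW_e)^\top-(Q_eW_e)\nu_e^\top=0.\qquad∎$$

### D. Proof of Theorem 3

We adapt the margin monotonicity argument of [9] to account for the penalty. Put

$$R=\|\theta\|,\qquad\zeta=\min_e\|\omega_e\|,\qquad v^2=\|\dot\theta\|^2+\|\dot P\|^2/h^2=-\dot\Psi.$$

Since $\int v^2dt\le\Psi(0)$, the flow exists for all time. The identity $\langle P,\nabla_P\Psi\rangle=2S$ shows that $\|P\|$ does not increase. It also gives the first of the bounds

$$S\le Cv/h,\qquad\|P\omega\|\le Cv/(h\zeta). \tag{17}$$

The second follows from $\nabla_{P_e}\Psi=\lambda P_e\omega_e\omega_e^\top$.

Once $\Psi<\log2$, (1) gives $m\ge g>0$, and $\dot g=v^2/(1-e^{-\Psi})$. By Euler's identity and (1),

$$Rv\ge R\dot R=L\sum_nq_nm_n-2S\ge Lg(1-e^{-\Psi})-(Lg+2)S.$$

With (17), this shows that $v>0$. Setting $b=(Lg+2)S/v$, we obtain

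$$(R+b)v\ge Lg(1-e^{-\Psi}),\qquad\text{equivalently}\qquad\frac{\dot g}g\ge\frac{Lv}{R+b}. \tag{18}$$

Every client owns a sample, so $g\le m\le C\|\omega_i\|R^{L-1}$ for each $i$. Thus $\zeta\ge cg/R^{L-1}$. Since $S\le\Psi\le e^{-g}$ and $g$ is bounded away from zero, (17) yields

$$b\le Cg/h,\qquad b\le CR^{L-1}e^{-g/2}/h. \tag{19}$$

Whenever $b\le1$, (18) gives

$$\frac d{dt}\log\frac g{(R+1)^L}\ge L\,\frac{v-\dot R}{R+1}\ge0. \tag{20}$$

*Part (a).* Here constants may depend on $h$ and on the trajectory. By (18) and the first bound in (19), $dR/dg\le R/g+C$, so $R\le Cg^2$. If $g$ were bounded, (18) would bound $v$ away from zero, contradicting $\int v^2dt<\infty$. Hence $g\to\infty$ and $\Psi\to0$. The second bound in (19) now gives $b\to0$, so (20) holds eventually.

Because $g\le m\le CR^L$, we have $R\to\infty$, and $g/(R+1)^L$ converges to a positive finite limit. In the time variable $d\tau=v\,dt/(R+1)$, we have $\tau\to\infty$, and (20) gives

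$$\int(1-\dot R/v)\,d\tau<\infty.$$

The direction $\theta/R$ has bounded speed in $\tau$. Consequently, any limit point $\bar\theta$ of this direction is also approached along times at which $\dot R/v\to1$. Along these times, $\dot\theta/v\to\bar\theta$.

Since $\zeta\ge cR\to\infty$, (17) shows that the sheaf term $\lambda P^\top P\omega$ is $o(v)$. Therefore

$$\bar\theta=\sum_n\frac{q_nR^{L-1}}v\,\nabla m_n(\theta/R)+o(1).$$

Take the inner product with $\theta/R$. Since $m(\bar\theta)>0$, Euler's identity shows that the coefficients are bounded. If $m_n(\bar\theta)>m(\bar\theta)$, then (1) gives $q_n/\sum_lq_l\le2e^{m-m_n}\to0$, so the corresponding coefficient tends to zero. Passing to a subsequence expresses $\bar\theta$ as a nonnegative combination of the gradients of its smallest margins. After rescaling, these are the KKT conditions.

For fixed encoders and separable local data, choose times at which $v\to0$. Along them, (17) gives $S\to0$, and hence $\nabla f\to0$. The bound $1-e^{-f}\le\|w_{\rm loc}\|\|\nabla f\|$ then gives $\Psi\to0$, so the hypothesis holds. The margin problem is convex in this case, and its only KKT point is $w_{\rm loc}$.

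*Part (b).* For $t\ge T$, we have $g\ge3\log(1/h)-1$. As long as $g\ge\frac\kappa2(R+1)^L$, (19) gives $b\le Cge^{-g/2}/(\kappa h)\le1$ for small $h$. By (20) and continuity, $g\ge\kappa(R+1)^L$ for all $t\ge T$. Then (18) gives

$$\|P(t)-P(T)\|\le h\int_T^tv\,dt'\le h\int_0^{g(t)}\frac{(g/\kappa)^{1/L}}{Lg}\,dg=h\,(g(t)/\kappa)^{1/L}.\qquad∎$$
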